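# Controlling Inaccuracy in Stochastic Kriging Without Knowing the Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best design for stochastic kriging depends on a covariance function that is unknown when the experiment is planned. We show that this ignorance costs only a constant factor. We give an explicit randomized design on the cube, with equal replication, that uses no information about the process or the noise. With high probability, its integrated mean squared prediction error is at most a constant times that of the best design with the same number of runs and a constant fraction of the distinct sites. The constants depend only on the input dimension. The result holds at every noise level and for every stationary covariance whose spectrum is unimodal in each coordinate. This class includes Gaussian, Matérn and power exponential models, in radial, product or additive form, with arbitrary smoothness and coordinate length scales. With a further factor $(\log\log n)^3$ in the number of sites, one deterministic design works for the whole class. On that design, a stable emulator that is not told the covariance controls nominal, numeric and estimation error together.

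## 1 Introduction

A stochastic simulator returns a different output each time it is run at a given input. When runs are expensive, its mean response is commonly emulated by stochastic kriging (Ankenman et al., 2010). The experimenter must choose the distinct input sites and the number of replicates at each, usually before knowing how smooth the response is or which inputs matter.

Wang and Haaland (2019), building on Haaland et al. (2018), sought design principles that apply across such situations. They separated nominal, numeric, parameter estimation and parameter estimation numeric error, and bounded each one. Their bounds favor a balance of fill distance, separation and replication. As they point out, upper bounds alone do not show how a design compares with the best one.

For a known covariance, optimal rates and learning curves are treated by Ritter (2000) and Le Gratiet and Garnier (2012), and Binois et al. (2019) choose sites and replicates sequentially from a fitted model. For a known approximation space, Dolbeault and Cohen (2022) obtain near-best error with constant oversampling.

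Less is known when the design cannot depend on the model. Quasi-uniform designs are rate optimal for isotropic Matérn covariances, with constants that depend on the covariance (Tuo and Wang, 2020). Adcock and Gupta (2026) study universal recovery over anisotropic smoothness classes. The closest result is due to Avron et al. (2019). In one dimension, for any spectral measure of statistical dimension $s$, they obtain a ridge regression guarantee from $O(s\log^2s)$ points drawn without knowledge of the spectrum.

Here, we compare a covariance-free design directly with the optimal design, in any dimension. Our main result, Theorem 3.2, states that

$$
\text{error of the design with }Cn\text{ sites and }m\text{ runs}
\;\le\; C\times\text{least error with }n\text{ sites and }m\text{ runs}
$$

with probability at least $0.99$. There is no logarithmic loss, and $C$ does not depend on the covariance, the noise or the budget.

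The design is a union of random arithmetic progressions of geometrically decreasing length, mapped to the cube by the cosine function. The cosine map was proposed for computer experiments by Dette and Pepelyshev (2010). Recovering Fourier coefficients by hashing, and subtracting those already found, comes from work on the set query problem (Price, 2011; Kapralov, 2017) and on multiple rank-1 lattices (Kämmerer, 2018). Krieg (2019) uses a related multilevel correction. Since our signal-to-noise ratio is unbounded, we construct filters that cancel the unresolved frequencies exactly. The other main ingredient is a lower bound for all designs whose constant is uniform over covariances.

Section 2 fixes the model. Section 3 treats nominal error, Section 4 numeric stability, and Section 5 the error from not knowing the covariance. Section 6 discusses limitations. The main proofs are in the Appendix.

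## 2 Preliminaries

### 2.1 Stochastic Kriging Model

Let $\Omega=[-1,1]^d$. A run at $x$ returns $f(x)+\epsilon$. The errors are independent $N(0,\sigma^2)$ with $\sigma\ge0$. Independently, $f$ is a centered, measurable Gaussian process with covariance

$$
\Psi(x,y)=\int_{\mathbb R^d}e^{\mathrm i\xi\cdot(x-y)}\mu(d\xi),
$$

where $\mu$ is finite and nonzero.

A design $D$ consists of distinct sites $x_i\in\Omega$ and replicate counts $k_i$. We write $(X,k)$ for the design with $k$ replicates at each point of $X$. The kriging predictor $\hat f_D$ is the conditional mean of $f$. The squared nominal error of $D$ is

$$
I(D)=2^{-d}\int_\Omega\mathbb E\{f(x)-\hat f_D(x)\}^2dx .
$$

The benchmark $I^*(n,m)$ is the infimum of $I(D)$ over designs with at most $n$ sites and at most $m$ runs. These competing designs may depend on $\Psi$ and $\sigma$.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$.

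### 2.2 Covariance Class

**Assumption 2.1.** For each coordinate $l$, the measure $\mu$ is a mixture of uniform distributions on segments of the form $\{|\xi_l|\le z,\ \text{other coordinates fixed}\}$, where $z=0$ is allowed.

Call this class $\mathcal U$. It contains every spectral density that is a nonincreasing function of each $|\xi_l|$. It is closed under mixtures, tensor products and rescaling of coordinates.

In particular, $\mathcal U$ contains the stationary model $\varphi(\|\Theta(x-y)\|_2)$ of Wang and Haaland whenever $\Theta$ is diagonal and $\varphi$ is a scale mixture of Gaussians. It also contains product, additive and ANOVA kernels built from these, and models with inert inputs.

### 2.3 Polynomial Spaces

Let $\omega$ be the product arcsine distribution on $\Omega$. It is the law of $\cos(2\pi t)$, taken coordinatewise, for $t$ uniform on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. The uniform distribution on $\Omega$ is at most $(\pi/2)^d\omega$, so upper bounds may be proved in $L_2(\omega)$.

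Let $T_j$, $j\in\mathbb N_0^d$, be the product Chebyshev polynomials, orthonormal in $L_2(\omega)$. They satisfy $|T_j|\le2^{d/2}$. A set $\Lambda\subset\mathbb N_0^d$ is *lower* if $j\in\Lambda$ and $0\le j'\le j$ imply $j'\in\Lambda$. Write

$$
P_\Lambda=\operatorname{span}\{T_j:j\in\Lambda\},\qquad
\|g\|_X^2=|X|^{-1}\sum_{x\in X}g(x)^2 .
$$

## 3 Nominal Error

### 3.1 A Lower Bound for All Designs

For $\xi\in\mathbb R$ and $j\in\mathbb N_0$, with $0^0=1$, define

$$
a_\xi(j)=\mathbb 1\{j\le|\xi|<j+1\}+\mathbb 1\{|\xi|<j+1\}\left(\frac{|\xi|}{44(j+1)}\right)^{22j}.
$$

The first term records spectral mass near frequency $j$. The second accounts for the boundedness of $\Omega$, and matters for very smooth processes and long length scales. For vectors, put $a_\xi(j)=\prod_la_{\xi_l}(j_l)$, and let

$$
A(j)=\int a_\xi(j)\,\mu(d\xi),\qquad
\Phi(\lambda)=\sum_{j\in\mathbb N_0^d}\min\{A(j),\lambda\}.
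$$

With a constant $K=K(d)\ge1$ fixed in Appendix A, set

$$
\lambda_*=\inf\left\{\lambda>\frac{\sigma^2}{Km}:\Phi(\lambda)\le Kn\lambda\right\},
\qquad R(n,m)=\Phi(\lambda_*).
$$

**Theorem 3.1.** Let $\Psi\in\mathcal U$, $\sigma\ge0$ and $n,m\ge1$.

(i) $I^*(n,m)\ge cR(n,m)$.

(ii) There are a lower set $\Lambda$ with $|\Lambda|\le Cn$ and a random polynomial $p\in P_\Lambda$, independent of the noise, such that

$$
\sup_{x\in\Omega}\mathbb E\{f(x)-p(x)\}^2+\frac{\sigma^2|\Lambda|}{m}\le CR(n,m).
$$

The proof is in Appendix A. The set $\Lambda$ depends on the covariance. It may resemble a box, a simplex, a hyperbolic cross or a union of coordinate axes. The design must therefore recover polynomials on a set that it does not know.

### 3.2 A Covariance-Free Design

Let $M=2^J$ with $J\ge1$, and put $M_r=2^{-r}M$. Draw $y_0,\alpha_0,\dots,y_{J-1},\alpha_{J-1}$ independently and uniformly from $\mathbb T^d$. Define

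$$
X_M=\left\{\cos\big(2\pi(y_r+i\alpha_r)\big):0\le r<J,\ 0\le i<3M_r\right\}.
$$

Almost surely this set has $6M-6$ points.

**Theorem 3.2.** Let $\Psi\in\mathcal U$, $\sigma\ge0$, $n,k\ge1$ and $m=k(6M-6)$. With probability at least $1-Cn/M$ over the design,

$$
I(X_M,k)\le CR(n,m)\le C'I^*(n,m),
$$

where $C$ and $C'$ depend only on $d$.

The proof is in Appendix B.

*Remark.* Fill distance and separation of optimal order do not imply such a bound. A $q^d$ grid has both properties. If only the first input is active and $\sigma=0$, the grid carries the information of just $q$ sites. For a Matérn covariance of smoothness $\nu$, its error is then of order $q^{-2\nu}$, whereas the optimum has order $q^{-2\nu d}$. A Chebyshev grid has the same defect.

### 3.3 Replication

For $\sigma>0$, define

$$
n_e=\sum_j\min\{1,mA(j)/\sigma^2\}.
$$

**Corollary 3.3.** In the setting of Theorem 3.2, with probability at least $1-C\lceil n_e\rceil/M$,

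$$
c\,\frac{\sigma^2n_e}{m}\le I^*(m,m)\le I(X_M,k)\le C\,\frac{\sigma^2n_e}{m}.
$$

*Proof.* For $\lambda_0=\sigma^2/(Km)$ we have $n_e\lambda_0\le\Phi(\lambda_0)\le Kn_e\lambda_0$. Hence $\lambda_*=\lambda_0$ whenever $n\ge n_e$. Apply Theorem 3.1(i) with $n=\max(m,\lceil n_e\rceil)$ and Theorem 3.2 with $n=\lceil n_e\rceil$. ∎

*Remark.* Once the number of sites is a large multiple of $n_e$, the remaining budget can be spent on equal replication. No other use of the runs gains more than a constant factor. For fixed parameters and $m\to\infty$, the orders are as follows.

| Covariance | Order of $n_e$ |
|---|---|
| Radial Matérn | $m^{d/(2\nu+d)}$ |
| Product Matérn | $m^{1/(2\nu+1)}(\log m)^{d-1}$ |
| Additive Matérn | $m^{1/(2\nu+1)}$ |
| Gaussian | $(\log m/\log\log m)^d$ |

### 3.4 Regression Functions and Varying Noise

Suppose that the mean is an unknown element of a polynomial space that contains the constants and has coordinate degrees below $q$. The error of the best linear unbiased predictor is at least the zero-mean error. It is also at least $\sigma^2/m$, because its weights sum to one.

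The predictor in Appendix B reproduces $P_\Lambda$ exactly. Adding $\{0,\dots,q-1\}^d$ to $\Lambda$ therefore extends the comparison with the optimal design to this model, with constants that also depend on $q$.

If the noise variance varies between $\sigma^2$ and $\varrho\sigma^2$, the comparison holds with an extra factor $\varrho$. Indeed, the error of every linear predictor grows by a factor between $1$ and $\varrho$.

## 4 Numeric Error

The exceptional event in Theorem 3.2 depends on $\Psi$, and the kriging matrix can be arbitrarily ill conditioned. Both difficulties can be avoided by using least squares on sites where it is stable for every lower set at once.

For $s\in\mathbb N_0^d$, write $|s|=\sum_ls_l$ and

$$
B_s=\{j:\lfloor2^{s_l-1}\rfloor\le j_l<2^{s_l}\text{ for all }l\}.
$$

For a finite set $S\subset\mathbb N_0^d$, put

$$
V_S=\operatorname{span}\{T_j:j\in B_s,\ s\in S\},\qquad w(S)=\sum_{s\in S}2^{|s|}\ge\dim V_S .
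$$

Every lower set satisfies

$$
P_\Lambda\subset V_S\quad\text{for some }S\text{ with }w(S)\le8^d|\Lambda|. \tag{1}
$$

To see this, take the $s$ for which $B_s$ meets $\Lambda$. For each of them, $B_{(s-\mathbf 1)_+}$ lies in $\Lambda$ and has at least $4^{-d}2^{|s|}$ elements. The map $s\mapsto(s-\mathbf 1)_+$ is at most $2^d$-to-one.

**Theorem 4.1.** For every $N\ge16$ there is a set $X\subset\Omega$ with $N\le|X|\le CN(\log\log N)^3$ such that

$$
\|p\|_{L_2(\omega)}\le C\|p\|_X\qquad\text{whenever }p\in V_S\text{ and }w(S)\le N.
$$

The proof is in Appendix C. For rectangular index sets, $O(N)$ points suffice (Temlyakov, 2018). For lower sets, Dai et al. (2023) give $O(N\log^{d-1}N)$, and restricted isometry estimates give $O(N\log^3N)$ (Haviv and Regev, 2016). Dai, Kosov and Temlyakov (2026) survey this area. Smaller counts arise in the work of Dai, Ran and Temlyakov (2026) on basis selection, whereas here the basis is prescribed.

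Let $X^\circ_n$ be the set in Theorem 4.1 for $N=Cn$. We take $C$ large enough that the lower sets of Theorem 3.1 satisfy (1) with $w(S)\le N/2$.

**Corollary 4.2.** Simultaneously for all $\Psi\in\mathcal U$, $\sigma\ge0$ and $k\ge1$,

$$
I(X^\circ_n,k)\le CI^*(n,m),\qquad m=k|X^\circ_n|.
$$

*Proof.* Take $\Lambda$ and $p$ from Theorem 3.1, and write $X=X_n^\circ$. Let $\Pi$ be least squares projection onto $P_\Lambda$, and let $\bar Y=f+\bar\epsilon$ be the site means. Then $\Pi\bar Y-p=\Pi(f-p+\bar\epsilon)$, so

$$
\mathbb E\|\Pi\bar Y-p\|^2_{L_2(\omega)}\le C\left(\mathbb E\|f-p\|_X^2+\sigma^2|\Lambda|/m\right)\le CR(n,m).
$$

Kriging is at least as accurate as $\Pi\bar Y$. ∎

## 5 Parameter Estimation Error

So far the design is free of $\Psi$, but the predictor is not. We now select a polynomial space from the data by penalized least squares, following Birgé and Massart (2001).

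Use $X=X_n^\circ$ with $k\ge2$, and let $\hat\sigma^2$ be the pooled within-site sample variance. Over $w(S)\le N/2$ and $p\in V_S$, minimize

$$
\operatorname{crit}(S,p)=\|\bar Y-p\|_X^2+\operatorname{pen}(S),\qquad
\operatorname{pen}(S)=64\hat\sigma^2w(S)/m .
$$

We allow numeric error in both fitting and selection. Let $H_S$ be the matrix with entries $|X|^{-1/2}T_j(x)$ for the basis of $V_S$, and let $y=|X|^{-1/2}\bar Y$.

**Assumption 5.1.** For each $S$, the computed coefficient vector $\tilde\beta_S$ minimizes $\|\tilde y_S-\tilde H_S\beta\|_2$, where

$$
\|\tilde y_S-y\|_2\le\delta\|y\|_2,\qquad\|\tilde H_S-H_S\|_2\le\delta\|H_S\|_2 .
$$

The selected set $\tilde S$ minimizes $\{\|\tilde y_S-\tilde H_S\tilde\beta_S\|_2^2+\operatorname{pen}(S)\}^{1/2}$ to within $\delta\|y\|_2$.

Let $\tilde f$ be the polynomial with coefficients $\tilde\beta_{\tilde S}$.

**Theorem 5.1.** Suppose that Assumption 5.1 holds with $\delta|X|^{1/2}\le c$. For every $\Psi\in\mathcal U$ and $\sigma\ge0$,

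$$
\mathbb E\int_\Omega(f-\tilde f)^2dx\le C\left\{I^*(n,m)+\frac{\sigma^2}{m}+\delta^2|X|^2\big(\Psi(0,0)+\sigma^2\big)\right\}.
$$

The proof is in Appendix D.

*Remark.* The left side includes all four sources of inaccuracy. The first term on the right is the nominal error of the best design with the covariance known. The second is the cost of estimating one mean. The numeric term involves no condition number of a covariance matrix.

## 6 Discussion

Over $\mathcal U$, knowledge of smoothness, length scales, active inputs and interaction structure is worth only constant factors at the design stage. Equal replication is sufficient.

The results have several limitations. The constants are large and grow with $d$, so they do not rank designs at practical sample sizes. We treat integrated error, not maximum error. The class $\mathcal U$ does not cover general non-diagonal $\Theta$ or non-stationary covariances.

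The emulator in Section 5 is a polynomial estimator, and its exhaustive search takes quasi-polynomial time. No claim is made about maximum likelihood kriging. We also do not know whether the factor $(\log\log n)^3$ can be removed from Sections 4 and 5.

## Appendix

Auxiliary notation is local to each section.

### A Proof of Theorem 3.1

Write $e_\eta(x)=e^{\mathrm i\eta\cdot x}$ and $[g](x,y)=g(x)\overline{g(y)}$. The symbol $\preceq$ denotes the positive semidefinite order on kernels. In one dimension $\sum_ja_\xi(j)\le3$, so $\sum_jA(j)<\infty$.

**Step 1: Consequences of Assumption 2.1.** For $z>0$, put $b_j=\min\{z/(j+1),1\}$. Then

$$
\int_0^za_\xi(j)\,d\xi=\big|[j,j+1)\cap[0,z]\big|+\frac{j+1}{22j+1}\,b_j\left(\frac{b_j}{44}\right)^{22j}.
$$

This is nonincreasing in $j$, and so is $a_0(j)$. Hence $A$ is nonincreasing in each coordinate.

For $0<u\le1$, the uniform law on $[-uz,uz]$ is at most $1/u$ times the uniform law on $[-z,z]$. Applying this to one coordinate at a time gives

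$$
\int[e_{(u_1\xi_1,\dots,u_d\xi_d)}]\,\mu(d\xi)\preceq2^d\Psi,\qquad u\in[1/2,1]^d. \tag{A.1}
$$

**Step 2: A smaller kernel.** First let $\xi$ and $j$ be scalars with $a_\xi(j)>0$. If $j=\lfloor|\xi|\rfloor$, put $g_{\xi,j}=e_\xi$.

Otherwise $j>|\xi|>0$. Let $q=11j$, and interpolate $\eta\mapsto e^{\mathrm i\eta x}$ at the nodes $\eta_i=(1-i/(2q))\xi$, $0\le i\le q$. Evaluating the interpolant at $\eta=j$ defines

$$
g_{\xi,j}=\sum_i\ell_ie_{\eta_i},
$$

where the $\ell_i$ are the Lagrange coefficients. Since $|j-\eta_i|\le2j$, the Hermite–Genocchi remainder formula gives

$$
\sup_{|x|\le1}|g_{\xi,j}(x)-e_j(x)|\le\frac{(2j)^{q+1}}{(q+1)!}\le2^{-q-1}.
$$

The nodes have spacing $|\xi|/(2q)$, so

$$
\sum_i|\ell_i|\le\left(\frac{4jq}{|\xi|}\right)^q\frac{2^q}{q!}\le\left(\frac{22j}{|\xi|}\right)^{q}.
$$

By the Cauchy–Schwarz inequality, $a_\xi(j)[g_{\xi,j}]\preceq2^{-22j}\sum_i[e_{\eta_i}]$. Thus, for every $\xi$,

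$$
\sum_ja_\xi(j)[g_{\xi,j}]\preceq\int[e_{u\xi}]\,\gamma(du),\qquad
\gamma=2\delta_1+\sum_{j\ge1}2^{-22j}\sum_{i=0}^{11j}\delta_{1-i/(22j)}.
$$

The measure $\gamma$ is supported on $[1/2,1]$, has mass at most $3$, and does not depend on $\xi$.

For vectors, let $g_{\xi,j}$ be the tensor product of these functions. Taking products and using (A.1) gives

$$
\sum_j\int a_\xi(j)[g_{\xi,j}]\,\mu(d\xi)\preceq6^d\Psi .
$$

For $\lambda>0$, define the continuous real covariance

$$
\Psi'=6^{-d}\operatorname{Re}\sum_{j:A(j)>0}\min\{1,\lambda/A(j)\}\int a_\xi(j)[g_{\xi,j}]\,\mu(d\xi).
$$

Then $\Psi'\preceq\Psi$. Since $2^{-d}\le|g_{\xi,j}|\le(3/2)^d$ on $\Omega$,

$$
c\Phi(\lambda)\le\Psi'(x,x)\le C\Phi(\lambda). \tag{A.2}
$$

**Step 3: Its operator norm.** Let $\mathcal T$ be the integral operator of $\Psi'$ on $L_2$ of the uniform distribution on $\Omega$. We show that $\|\mathcal T\|\le C\lambda$.

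If each unit cube contains at most $C$ of the frequencies $\eta_j$, then

$$
\Big\|\sum_jb_je_{\eta_j}\Big\|^2\le C\sum_j|b_j|^2. \tag{A.3}
$$

This follows by majorizing the indicator of $\Omega$ by a Gaussian and bounding the row sums of the resulting Gram matrix.

For each $j$, choose any $\xi(j)$ with $a_{\xi(j)}(j)>0$. The $l$th factor of $g_{\xi(j),j}$ is an exponential with absolute frequency in $[j_l,j_l+1)$, plus an error bounded by $2^{-j_l-1}$. Expand the product according to the set $E$ of coordinates that contribute the exponential.

For fixed $j_{E^c}$ and $x_{E^c}$, apply (A.3) in the variables $x_E$. The triangle and Cauchy–Schwarz inequalities then give

$$
\Big\|\sum_jb_jg_{\xi(j),j}\Big\|
\le C\sum_E\sum_{j_{E^c}}\prod_{l\notin E}2^{-j_l-1}\Big(\sum_{j_E}|b_j|^2\Big)^{1/2}
\le C\|b\|_2 .
$$

The choice of $\xi(j)$ was arbitrary, so duality yields

$$
\sum_j\sup_\xi|\langle h,g_{\xi,j}\rangle|^2\le C\|h\|^2 .
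$$

Each $j$ has total weight at most $\lambda$ in $\Psi'$, which proves the claim.

**Step 4: Proof of (i).** Replacing $\Psi$ by $\Psi'$ cannot increase the error of any linear predictor. Therefore

$$
I(D)\ge\operatorname{tr}\mathcal T-\mathbb E\|\hat f'\|^2,
$$

where $\hat f'$ is the kriging predictor in the model with covariance $\Psi'$. Its covariance operator has rank at most $n$ and is dominated by $\mathcal T$. Hence $\mathbb E\|\hat f'\|^2\le n\|\mathcal T\|$.

If $\sigma>0$, the covariance matrix of the site means dominates $\operatorname{diag}(\sigma^2/k_i)$. This gives a second bound,

$$
\mathbb E\|\hat f'\|^2\le\sum_i\frac{k_i}{\sigma^2}\|\Psi'(\cdot,x_i)\|^2\le\frac m{\sigma^2}\|\mathcal T\|\sup_x\Psi'(x,x),
$$

where the last step follows from the Mercer expansion. Together with (A.2), these bounds show that

$$
I(D)\ge c_1\Phi(\lambda)-C_1\lambda\min\{n,m\Phi(\lambda)/\sigma^2\}.
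$$

Set $K=\max(1,2C_1/c_1)$. The function $\Phi(\lambda)/\lambda$ is continuous and nonincreasing, and tends to zero at infinity. If $\lambda_*>0$, then either $\lambda_*=\sigma^2/(Km)$ or $\Phi(\lambda_*)=Kn\lambda_*$. In both cases $I(D)\ge c_1R(n,m)/2$. If $\lambda_*=0$, there is nothing to prove.

**Step 5: Proof of (ii).** The set $\Lambda_0=\{j:A(j)>\lambda_*\}$ is lower by Step 1. Writing $R=R(n,m)$, the definitions give

$$
|\Lambda_0|\le Kn,\qquad \sigma^2|\Lambda_0|/m\le KR,\qquad\sum_{j\notin\Lambda_0}A(j)\le R. \tag{A.4}
$$

In one dimension, let $Q_{\xi,j}$ be the Taylor polynomial of $e_\xi$ of degree $240(j+1)-1$ if $j\ge\lfloor|\xi|\rfloor$. Let it be zero for smaller $j$, including $j=-1$. In the first case its error on $[-1,1]$ is at most

$$
\left(\frac{|\xi|}{88(j+1)}\right)^{240(j+1)}\le a_\xi(j+1).
$$

Thus the differences $D_{\xi,j}=Q_{\xi,j}-Q_{\xi,j-1}$ sum to $e_\xi$ and satisfy $|D_{\xi,j}|\le2a_\xi(j)$.

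In $d$ dimensions, put

$$
p_\xi(x)=\sum_{j\in\Lambda_0}\prod_lD_{\xi_l,j_l}(x_l),\qquad
\Lambda=\{j:\lfloor j/240\rfloor\in\Lambda_0\}.
$$

The set $\Lambda$ is lower and has size $240^d|\Lambda_0|$. The real and imaginary parts of $p_\xi$ lie in $P_\Lambda$, and on $\Omega$

$$
|e_\xi-p_\xi|^2\le4^d\Big(\sum_{j\notin\Lambda_0}a_\xi(j)\Big)^2\le12^d\sum_{j\notin\Lambda_0}a_\xi(j).
$$

Use the spectral representation $f=\int e_\xi\,Z(d\xi)$, and set $p=\operatorname{Re}\int p_\xi\,Z(d\xi)$. Then

$$
\mathbb E\{f(x)-p(x)\}^2\le12^d\sum_{j\notin\Lambda_0}A(j),
$$

and (A.4) completes the proof. ∎

### B Proof of Theorem 3.2

Write $e(\theta)=e^{2\pi\mathrm i\theta}$ and $D_M(\theta)=M^{-1}\sum_{i=0}^{M-1}e(i\theta)$. Then $\int_0^1|D_M|^2=1/M$.

We use the following consequence of the Hilbert inequality of Montgomery and Vaughan (1974). If the points $\theta_g$ are $\eta$-separated modulo one, then

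$$
\left|\sum_{i=0}^{M-1}\Big|\sum_gb_ge(i\theta_g)\Big|^2-M\sum_g|b_g|^2\right|\le\eta^{-1}\sum_g|b_g|^2. \tag{B.1}
$$

**Lemma B.1.** Let $(\theta_g)_{g\in\Gamma}$ be a finite family in $\mathbb T$. Suppose that $B$ of its members are at distance less than $2/M$ from another member. For all but at most $4B$ indices $g$, there is a polynomial $F_g(\theta)=\sum_{i=0}^{3M-1}\phi_{g,i}e(i\theta)$ such that

$$
F_g(\theta_h)=\mathbb 1\{h=g\}\quad(h\in\Gamma),\qquad
|F_g(\theta)|\le2|D_M(\theta-\theta_g)|\quad(\theta\in\mathbb T).
$$

*Proof.* Let $Z$ consist of the $B$ crowded indices, and let $Y=\Gamma\setminus Z$. Consider the unit vectors $v(\theta)=M^{-1/2}(e(i\theta))_{0\le i<M}$, and write $v_g=v(\theta_g)$.

By (B.1), the Gram matrix of $(v_g)_{g\in Y}$ has eigenvalues in $[1/2,3/2]$. Hence there are vectors $w_g$ with $\|w_g\|^2\le2$ and $\langle v_h,w_g\rangle=\mathbb 1\{h=g\}$ for $g,h\in Y$.

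Let $\Pi$ be the projection onto the span of $(v_h)_{h\in Z}$. The same eigenvalue bound gives $\sum_{g\in Y}\|\Pi v_g\|^2\le3B/2$. Thus $z_g=v_g-\Pi v_g$ has $\|z_g\|^2\ge1/2$ for all but at most $3B$ indices in $Y$. For the others, take

$$
F_g(\theta)=\langle v(\theta),w_g\rangle\,\frac{\langle v(\theta),z_g\rangle}{\|z_g\|^2}\,D_M(\theta-\theta_g).
$$

All three factors equal one at $\theta_g$. The first vanishes at the other nodes in $Y$, and the second vanishes at the nodes in $Z$. Each of these two factors is bounded by $\sqrt2$. ∎

**The predictor.** Identify $f$ with the function $t\mapsto f(\cos2\pi t)$ on $\mathbb T^d$. Take $\Lambda$ from Theorem 3.1, and put

$$
\Gamma_0=\{h\in\mathbb Z^d:(|h_1|,\dots,|h_d|)\in\Lambda\},\qquad\tau=|\Gamma_0|/M\le Cn/M .
$$

We prove the error bound with failure probability at most $144\tau$, so we may assume that $\tau\le1/16$. If $\Gamma_0$ is empty, the zero predictor suffices.

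Start with $f_0=0$. At stage $r$, the set $\Gamma_r$ contains the frequencies not yet estimated. Apply Lemma B.1 with $M_r$ to the nodes $(g\cdot\alpha_r)_{g\in\Gamma_r}$, and let $\Gamma_{r+1}$ be the exceptional set.

Let $\bar Y_{r,i}$ be the mean response at $t_{r,i}=y_r+i\alpha_r$. For $g\in\Gamma_r\setminus\Gamma_{r+1}$, define

$$
c_g=e(-g\cdot y_r)\sum_i\phi_{g,i}\{\bar Y_{r,i}-f_r(t_{r,i})\},
$$

and set $f_{r+1}(t)=f_r(t)+\sum_gc_ge(g\cdot t)$. Given the design, $f_J$ is linear in the observations.

**The unresolved frequencies.** Let $\mathcal F_r$ be generated by the design variables of the stages before $r$. For $g\ne h$, the variable $(g-h)\cdot\alpha_r$ is uniform on $\mathbb T$. The expected number of crowded nodes is therefore at most $4|\Gamma_r|^2/M_r$, and

$$
\mathbb E(|\Gamma_{r+1}|\mid\mathcal F_r)\le16|\Gamma_r|^2/M_r .
$$

Let $G_r$ be the event that $|\Gamma_q|\le4^{-q}|\Gamma_0|$ for all $q\le r$. Markov's inequality gives $\mathbb P(G_r\setminus G_{r+1})\le64\tau2^{-r}$. Hence $\mathbb P(G_J^c)\le128\tau$. On $G_J$ we have $|\Gamma_J|\le|\Gamma_0|/M^2<1$, so $\Gamma_J$ is empty.

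**The error.** Let $u_r$ be $f-f_r$ with its Fourier terms in $\Gamma_r$ removed. Put

$$
E_r=\mathbb E\big(\|u_r\|^2_{L_2(\mathbb T^d)}\mid\text{design}\big).
$$

This variable is $\mathcal F_r$-measurable, and $E_0\le CR(n,m)$ by Theorem 3.1.

By the interpolation property of $F_g$, the estimate $c_g$ differs from the $g$th Fourier coefficient of $f-f_r$ by exactly

$$
e(-g\cdot y_r)\sum_i\phi_{g,i}\{u_r(t_{r,i})+\bar\epsilon_{r,i}\}.
$$

The new noise is centered and independent of $u_r$. Also, $\sum_i|\phi_{g,i}|^2=\int|F_g|^2\le4/M_r$. Consequently,

$$
E_{r+1}\le E_r+\frac{4|\Gamma_r|\sigma^2}{kM_r}+\Delta_r, \tag{B.2}
$$

where

$$
\Delta_r=\sum_{g\in\Gamma_r\setminus\Gamma_{r+1}}\mathbb E\Big(\Big|\sum_i\phi_{g,i}u_r(t_{r,i})\Big|^2\Bigm|\text{design}\Big).
$$

The filters do not depend on $y_r$. By Parseval's identity, averaging the squared sum over $y_r$ gives

$$
\sum_{h\notin\Gamma_r}|\hat u_r(h)|^2|F_g(h\cdot\alpha_r)|^2
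\le4\sum_{h\notin\Gamma_r}|\hat u_r(h)|^2|D_{M_r}((h-g)\cdot\alpha_r)|^2 .
$$

Sum the right side over all $g\in\Gamma_r$ and average over $\alpha_r$. This yields

$$
\mathbb E(\Delta_r\mid\mathcal F_r)\le4|\Gamma_r|E_r/M_r . \tag{B.3}
$$

By induction, (B.2) and (B.3) show that all these variables have finite means.

Put $b=E_0+8\tau\sigma^2/k$ and $\Delta=\sum_{r<J}\mathbb 1_{G_r}\Delta_r$. On $G_r$ we have $|\Gamma_r|/M_r\le\tau2^{-r}$ and, by (B.2), $E_r\le b+\Delta$. Then (B.3) gives

$$
\mathbb E\Delta\le8\tau(b+\mathbb E\Delta),
$$

so $\mathbb E\Delta\le16\tau b$ and $\mathbb P(\Delta>b)\le16\tau$.

With probability at least $1-144\tau$, therefore, $u_J=f-f_J$ and $E_J\le2b$. Since $m<6kM$,

$$
b\le E_0+48\sigma^2|\Gamma_0|/m\le CR(n,m).
$$

Kriging is at least as accurate as $\operatorname{Re}f_J$, which proves the first inequality of the theorem. The second is Theorem 3.1(i). ∎

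### C Proof of Theorem 4.1

We draw a random sample and show that all polynomials it controls poorly have substantial mass on one small set. That set is then sampled densely. Sampling followed by repair is familiar from $\varepsilon$-nets (Aronov et al., 2010). The sparsification in Step 3 is a form of Maurey's empirical method, as used by Haviv and Regev (2016).

For bounded $N$, a tensor Gauss–Chebyshev grid suffices, so let $N$ be large. We work on $\mathbb T^d$, write $|E|$ for Haar measure, and put $L=(2+\log_2N)^d$. There are at most $L$ indices $s$ with $2^{|s|}\le N$. Let $\mathcal P$ be the set of unit-norm elements of the spaces $V_S$ with $w(S)\le N$.

**Step 1: A localized representation.** For each such $s$, choose integers $M_l\ge2^{s_l}$ whose product, denoted $\beta_sN$, lies between $\max(2^{|s|},N/L)$ and twice that number. Then $\beta_s\ge1/L$, and $\sum_{s\in S}\beta_s\le4$ whenever $w(S)\le N$.

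Let $\mathcal V_M=2\mathcal K_{2M}-\mathcal K_M$ be the de la Vallée Poussin kernel, where $\mathcal K_M$ is the Fejér kernel of degree $M-1$. An *atom* is a pair $a=(s,y)$, with $y$ in the regular grid having $4M_l$ points in direction $l$. Put $\beta_a=\beta_s$ and

$$
v_a(t)=\prod_l\frac{\mathcal V_{M_l}(t_l-y_l)}{4M_l}.
$$

There are at most $CNL$ atoms. Since $\mathcal K_M$ is nonnegative, has mean one and is bounded by $M$,

$$
|v_a|\le1,\qquad\int|v_a|\le L/N,\qquad\sum_y|v_{(s,y)}|\le3^d .
$$

For $p\in\mathcal P$, let $c_{(s,y)}$ be the value at $y$ of its component in block $B_s$. Exactness of grid quadrature gives, with $b=4\cdot3^d$,

$$
p=\sum_ac_av_a,\qquad\sum_a\frac{c_a^2}{\beta_a}=4^dN,\qquad\sum_{a:c_a\ne0}\beta_a|v_a|\le b. \tag{C.1}
$$

Fix the parameters

$$
\varepsilon=\tfrac1{1600},\quad H=L^5,\quad U=4^dbL,\quad G=\lceil U^2H/\varepsilon\rceil,\quad\lambda=2\log(4UH/\varepsilon),\quad J=2b\lambda .
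$$

**Step 2: The first sample.** Draw $n_1=\lceil C_1N\log^3L\rceil$ independent uniform points, with empirical measure $\nu$. The constant $C_1$ is chosen in Step 3. For large $N$ we have $n_1\le NL$ and $H\le N$.

Let $\mathcal W_T$ consist of the sets

$$
\Big\{\sum_az^0_a|v_a|\le1\Big\}\cap\bigcup_{g=1}^G\Big\{\Big|\sum_az_a^gv_a\Big|>4\Big\}
$$

with at most $T$ nonzero coefficients in total.

For a fixed support, membership of $2n_1$ given points is determined by $2n_1(2G+1)$ affine inequalities in at most $T$ variables. A family of $q$ such inequalities has at most

$$
\sum_{i\le T}\binom qi\le\{e(1+q/T)\}^T
$$

truth patterns. The same binomial bound counts the supports. For $T\ge N/H$, the number of subsets of $2n_1$ points cut out by $\mathcal W_T$ is therefore at most $L^{CT}$.

For a class that cuts out at most $\mathcal N$ subsets of any $2n_1$ points, Vapnik's inequality (Anthony and Shawe-Taylor, 1993) states that

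$$
\mathbb P\big(\exists W:|W|-\nu(W)>\eta|W|^{1/2}\big)\le4\mathcal Ne^{-n_1\eta^2/4}.
$$

A union bound over $T$ lets us fix a sample such that

$$
|W|\le2\nu(W)+\frac{CT\log L}{n_1}\qquad(W\in\mathcal W_T,\ T\ge N/H). \tag{C.2}
$$

Here $C$ does not depend on $C_1$. Call $p\in\mathcal P$ *bad* if $\int p^2d\nu\le\varepsilon$. If no polynomial is bad, the proof is finished.

**Step 3: Mixtures of bad polynomials concentrate.** Let $\pi$ be a finitely supported probability distribution on bad polynomials, and let $\rho=\mathbb E_\pi p^2$. We claim that some set of measure at most $5^dL^{-4}$ carries at least half the mass of $\rho$.

Put $m_a=\mathbb E_\pi c_a^2/\beta_a$, so that $\sum_am_a=4^dN$. Define

$$
Y=\Big\{\sum_{a:m_a>H}m_a|v_a|\le H\Big\}.
$$

This definition uses at most $4^dN/H$ atoms. Markov's inequality gives $|Y^c|\le4^dL/H$. On $Y$,

$$
\sum_am_a|v_a|\le H+3^dLH\le4^dLH. \tag{C.3}
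$$

Choose $r_{\max}$ larger than every value of $b|c_a|/\beta_a$. By (C.1), it also exceeds every $\|p\|_\infty$. Draw a Poisson process of pairs $(p,r)$ with intensity $\pi(dp)\,r\,dr/H$ on $0<r\le r_{\max}$.

For each pair, put $y_a=c_a/r$, and discard the atoms with $|y_a|<\beta_a/b$. For each remaining atom, independently set

$$
z_a=\begin{cases}y_a/q_a&\text{with probability }q_a=\min(1,Jy_a^2/\beta_a),\\0&\text{otherwise.}\end{cases}
$$

Let $Z=\sum_az_av_a$. Give each pair an independent uniform label in $\{1,\dots,G\}$, and let $F_g$ be the sum of the functions $Z$ with label $g$. We will apply (C.2) to the random set

$$
W=Y\cap\{\max_g|F_g|>4\}.
$$

*Complexity.* For each atom,

$$
\int_0^{b|c_a|/\beta_a}q_a\,r\,dr\le\frac{Jc_a^2}{\beta_a}\big(1+\log(b\sqrt L)\big).
$$

Thus $W\in\mathcal W_T$ for a random $T\ge N/H$ with $\mathbb ET\le C(N/H)\log^2L$.

*Rounding error.* Fix $t\in Y$. By (C.1), discarding atoms changes $p(t)/r$ by at most one. For a given pair, let $u=\sum|y_av_a(t)|$, summed over the remaining atoms. By (C.3),

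$$
\mathbb E\sum_{\text{pairs}}u=\frac bH\sum_am_a|v_a(t)|\le U. \tag{C.4}
$$

Given the pair, $\zeta=Z(t)-\mathbb EZ(t)$ is a sum of independent centered terms, and only atoms with $q_a<1$ contribute. Each term is bounded by $|y_a|/q_a\le b/J$. Its variance is at most

$$
\beta_av_a(t)^2/J\le(b/J)|y_av_a(t)|.
$$

Together with (C.1), this bounds the total variance by $(b/J)\min(1,u)$. Hence $\mathbb Ee^{\pm\lambda\zeta}\le e^{\lambda\min(1,u)/2}$. Markov's inequality applied to $\cosh(\lambda\zeta)-1$ gives

$$
\mathbb P(|\zeta|>1)\le4ue^{-\lambda/2}.
$$

By (C.4), except with probability $\varepsilon/H$, every pair satisfies $|Z(t)-p(t)/r|\le2$.

*Shared labels.* Let $Q$ be the sum of $|Z(t)Z'(t)|$ over ordered pairs of distinct Poisson points with the same label. The second factorial moment formula and (C.4) give $\mathbb EQ\le U^2/G\le\varepsilon/H$.

Within any label, the sum of all values $|Z(t)|$ other than the largest is at most $\sqrt Q$. Combining the two estimates, except with probability $2\varepsilon/H$,

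$$
\Big|\max_g|F_g(t)|-\max_{\text{pairs}}|p(t)|/r\Big|\le3,
$$

where an empty maximum is zero.

*Conclusion.* For $\kappa\ge1$, the number of pairs with $|p(t)|/r>\kappa$ is Poisson with mean $\rho(t)/(2\kappa^2H)$. Taking $\kappa=7$ and $\kappa=1$ gives

$$
1-e^{-\rho(t)/(98H)}-\frac{2\varepsilon}H\le\mathbb P(t\in W)\le\frac{\rho(t)}{2H}+\frac{2\varepsilon}H\qquad(t\in Y).
$$

Now take expectations in (C.2). Use $\int\rho\,d\nu\le\varepsilon$, and $1-e^{-\rho/(98H)}\ge\rho/(100H)$ for $\rho\le H$. For large enough $C_1$,

$$
\int_{Y\cap\{\rho\le H\}}\rho\le100\left(7\varepsilon+\frac{CN\log^3L}{n_1}\right)\le\frac12 .
$$

The complement of this domain has measure at most $(4^dL+1)/H\le5^dL^{-4}$. This proves the claim.

**Step 4: Repair.** The set

$$
\Big\{\chi:0\le\chi\le1,\ \int\chi\le5^dL^{-4}\Big\}
$$

is convex and weakly compact in $L_2$. Apply the minimax theorem to the bilinear form $\int\chi\rho$. By Step 3, a single $\chi$ in this set satisfies $\int\chi p^2\ge1/2$ for every bad $p$. For $E=\{\chi>1/4\}$, it follows that

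$$
|E|\le CL^{-4},\qquad\int_Ep^2\ge\frac14\quad\text{for every bad }p.
$$

Let $\phi$ be the vector of all $T_j$ in blocks with $2^{|s|}\le N$. Its dimension is at most $NL$. The matrices $\mathbb 1_E\phi\phi^T$ have norm at most $2^dNL$, and their mean has norm at most one.

Draw $n_2=\lceil NL^3\rceil$ new uniform points. By the matrix Bernstein inequality (Tropp, 2012), the average of these matrices differs from its mean by more than $1/8$ in norm with probability at most $2NLe^{-cL^2}$. The expected number of new points in $E$ is at most $CN/L$.

For large $N$, we can therefore fix a draw with deviation at most $1/8$ and with at most $N$ points in $E$. Let $X$ consist of those points and the first sample, mapped to $\Omega$. The images are distinct almost surely.

If $p$ is bad, then $\sum_Xp^2\ge n_2/8\ge n_1/8$. Otherwise $\sum_Xp^2\ge\varepsilon n_1$. Since $|X|\le2n_1$ and $\log L\le C\log\log N$, the theorem follows. ∎

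### D Proof of Theorem 5.1

Write $n'=|X|$ and $R=R(n,m)$. By Theorem 3.1 and (1), there are $S_0$ with $w(S_0)\le N/2$ and $p_0\in V_{S_0}$ such that $r=f-p_0$ satisfies

$$
\sup_x\mathbb Er(x)^2+\sigma^2w(S_0)/m\le CR .
$$

**Numeric error.** By Theorem 4.1, the singular values of $H_S$ lie between $c$ and $C\sqrt{n'}$. Under the condition on $\delta$, both the exact and the perturbed least squares solutions have norm at most $C\|y\|_2$.

At these vectors, the exact and perturbed residual norms differ by at most $\eta=C\delta\sqrt{n'}\|y\|_2$. It follows that

$$
\operatorname{crit}(\tilde S,\tilde f)^{1/2}\le\operatorname{crit}(S_0,p_0)^{1/2}+3\eta .
$$

Squaring gives $\operatorname{crit}(\tilde S,\tilde f)\le\operatorname{crit}(S_0,p_0)+\Delta$, where

$$
\Delta=\operatorname{crit}(S_0,p_0)/n'+18n'\eta^2 .
$$

Since $\mathbb E\|y\|_2^2=\Psi(0,0)+\sigma^2/k$,

$$
\mathbb E\Delta\le C\big\{R+\sigma^2/m+\delta^2n'^2(\Psi(0,0)+\sigma^2)\big\}. \tag{D.1}
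$$

**Selection error.** Put $q=\tilde f-p_0\in V_{\tilde S\cup S_0}$, and let $\Pi_S$ be the empirical projection onto $V_S$. Expanding the criterion and using $2ab\le4a^2+b^2/4$ twice gives

$$
\tfrac12\|q\|_X^2\le4\|r\|_X^2+\big\{4\|\Pi_{\tilde S\cup S_0}\bar\epsilon\|_X^2-\operatorname{pen}(\tilde S)\big\}+\operatorname{pen}(S_0)+\Delta. \tag{D.2}
$$

The term in braces vanishes if $\sigma=0$, so suppose that $\sigma>0$. The variable $\chi_S=m\|\Pi_S\bar\epsilon\|_X^2/\sigma^2$ is chi-squared with at most $w(S)$ degrees of freedom. Since $\mathbb Ee^{\chi_S/4}\le2^{w(S)/2}$,

$$
\mathbb E\max_{w(S)\le N}\{\chi_S-8w(S)\}_+\le4\sum_Se^{-w(S)}\le4\prod_s\big(1+e^{-2^{|s|}}\big)\le C .
$$

The event $\hat\sigma^2\ge\sigma^2/2$ therefore contributes at most $C\sigma^2(1+w(S_0))/m$ to the expectation of the term in braces.

The complementary event is independent of $\bar\epsilon$. It has probability at most $e^{-n'/16}$, because $\hat\sigma^2$ has at least $n'$ degrees of freedom. Its contribution is at most $4\sigma^2n'e^{-n'/16}/m\le C\sigma^2/m$.

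Finally, $w(\tilde S\cup S_0)\le N$, so Theorem 4.1 gives

$$
\|f-\tilde f\|_{L_2(\omega)}\le\|r\|_{L_2(\omega)}+C\|q\|_X .
$$

Combining this with (D.1), (D.2) and Theorem 3.1(i) proves the result. ∎
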